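# Online Caching Networks without the 1−1/e Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of caches with arbitrary topology, serving adversarial requests. Known efficient policies guarantee only a constant fraction of the optimal caching gain, which is $1-1/e$ in general. We show that this loss can be removed when routing is destination-based, as it is under shortest-path forwarding. If every cache has at least $c$ slots, a distributed policy has $O(\sqrt T)$ regret at ratio $1-1/\sqrt{2\pi c}$. If $n$ caches of size $c$ each receive $O(\sqrt{c\log(nc)}+\log(nc))$ spare slots, a distributed policy competes with the exact optimum, and its regret is bounded independently of $T$. Both results include update costs and allow a changing comparator. Unless NP ⊆ BPP, the loss $\Theta(1/\sqrt c)$ is optimal, the spare capacity $\Theta(\sqrt{c\log n})$ is optimal for $\ln n\le c\le n^{1/10}$, and with unrestricted paths large caches do not improve on $1-1/e$.

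## 1 INTRODUCTION

We consider the caching network of Ioannidis and Yeh [11]. A request travels towards a server that holds the requested item, and the first cache on its way that has a copy answers it. The routing cost saved in this way is the *caching gain*. Maximizing it is NP-hard, and the standard guarantee is a $(1-1/e)$-approximation [11, 22]. Li, Si Salem, Neglia and Ioannidis [17] carried this guarantee over to adversarial requests, with a distributed policy whose $(1-1/e-\delta)$-regret is $O(\sqrt T)$.

Such a guarantee allows a policy to give up 37% of the optimal gain forever. It also says little about cost: the optimum may never contact a server, while the policy does so on a third of all requests. For a single cache, in contrast, one can learn to match the optimum itself [20]. We ask whether an efficient distributed policy can do the same in a network.

The answer depends on the routing. Routing is *destination-based* if the next hop of a request depends only on the current node and the requested item. This covers cache hierarchies, and shortest paths to the nearest server with consistent tie-breaking. The topology remains arbitrary, and different items may use different trees.

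Our contributions are as follows.

- **No spare slots.** We give a distributed policy with $O(\sqrt T)$ regret at ratio
$$\alpha_c=1-e^{-c}c^c/c!\ \ge\ 1-1/\sqrt{2\pi c},$$
where $c$ is the smallest cache size. This ratio is $1-1/e$ for $c=1$, about $0.96$ for $c=100$, and about $0.996$ for $c=10^4$ (Theorem 4.2).
- **The exact optimum.** With a lower-order number of spare slots, the policy's routing and update costs exceed the routing cost of the best static allocation by an amount independent of $T$ (Theorem 5.1). For a thousand caches of a million slots each, 0.75% extra storage suffices. Against a changing comparator, the excess is at most proportional to its number of insertions.
- **Matching hardness.** Both the loss and the spare capacity are optimal up to constant factors, even on trees of depth two (Theorem 6.1). With unrestricted paths, $1-1/e$ remains the limit for large caches (Theorem 6.2).

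Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 present the two policies, Section 6 the negative results, and Section 7 extensions. Section 8 concludes. Proofs are in the appendices.

## 2 RELATED WORK

**Offline placement.** The $(1-1/e)$-approximations of [11, 22] use submodularity, or a concave relaxation with pipage rounding [1]. We take this relaxation, and the computation of its supergradients along paths, from [11]. Constant-factor algorithms are also known for hierarchies [21], and for the different model in which requests go to the nearest copy anywhere [4]. A single item can be placed optimally on a tree by dynamic programming [12].

**Adversarial requests.** Paschos et al. [20] introduced regret analysis to caching, and [6, 19] study bipartite networks. For general networks, the closest results are [17] and Si Salem et al. [23]. The latter obtain static and dynamic regret bounds at ratio $1-(1-1/h)^h$, where $h$ bounds the number of caches on a path. This ratio is at most $3/4$ once $h\ge2$, whatever the cache size, whereas $\alpha_c>3/4$ for $c\ge3$. Competitive analysis with extra capacity goes back to Sleator and Tarjan [24]. Its network versions [3, 16] use other routing models, and lose multiplicative factors in both cost and storage.

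**Techniques.** Sampling a solution for each item separately and then resolving conflicts is standard in combinatorial auctions [2, 9]. The constant $\alpha_c$ is the correlation gap of a uniform matroid [26], and we use the contention resolution scheme of Kashaev and Santiago [13]. The *offline* ratio $\alpha_c$ could be assembled from these tools, although we have not seen it stated for caching networks.

Our rounding applies systematic sampling [18] (see also [5]) along routing trees, rather than inside a cache. Taking the first acceptable sample of a shared sequence is a familiar way to stabilize a rounding [15]. The main work here is to make these steps online and distributed, with outdated information and no multiplicative loss. Theorem 6.1 follows Charikar et al. [7] in amplifying set splitting into a discrepancy gap. Theorem 6.2 is a variant of the known hardness of submodular welfare [14].

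## 3 MODEL

### 3.1 Caching Network

The network is a graph $G(V,E)$ with $n\ge2$ nodes and edge costs $w_{uv}\ge0$. The catalog $\mathcal C$ has $N$ items. Item $i$ is permanently stored at a set $\mathcal D_i\subseteq V$ of designated servers.

Node $v$ has capacity $c_v\in\{0,\dots,N\}$, and is a *cache* if $c_v\ge1$. Let $c$ and $\bar c$ be the smallest and largest capacities of a cache, and let $|\mathcal S|=\sum_vc_v$. An allocation $A=(A_v)_{v\in V}$ is *feasible* if $|A_v|\le c_v$ for all $v$. A policy with $s_v$ *spare slots* may hold $c_v+s_v$ items at $v$. All capacity limits are hard.

### 3.2 Requests and Routing Costs

A request $r=(i,p)$ consists of an item and a simple path $p_1,\dots,p_{|p|}$ ending in $\mathcal D_i$. Its caching gain is
$$f_r(A)=\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\,\mathbb 1\big(i\in A_{p_1}\cup\dots\cup A_{p_k}\big).$$
Its routing cost is the total weight of $p$ minus $f_r(A)$. Paths have at most $h$ edges and weight at most $\bar L>0$. We write $p^\circ$ for the set of caches among $p_1,\dots,p_{|p|-1}$.

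Unless stated otherwise, routing is **destination-based**: each item $i$ has an acyclic next-hop map $\pi_i:V\setminus\mathcal D_i\to V$, and every request $(i,p)$ satisfies $p_{k+1}=\pi_i(p_k)$. Let $\mathrm{Up}_i(v)$ be the set of nodes outside $\mathcal D_i$ that come strictly after $v$ on its route for $i$.

### 3.3 Online Problem

In round $t\in[T]$, the policy holds an allocation $A^t$, and then a set $\mathcal R^t$ of at most $\bar R$ requests arrives. Let $f^t=\sum_{r\in\mathcal R^t}f_r$. The request sequence is arbitrary, but does not depend on the policy's random choices.

Caches start empty, and each insertion costs at most $\bar w'$. The cost of the insertions between rounds $t$ and $t+1$ is $\mathrm{UC}(A^t,A^{t+1})$.

A *comparator* is a sequence $X=(X^1,\dots,X^T)$ of feasible allocations. Its number of insertions, counting the initial fill as $|\mathcal S|$, is
$$P(X)=|\mathcal S|+\sum_{t\ge2}\sum_v|X^t_v\setminus X_v^{t-1}|.$$
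The extended $\alpha$-regret is
$$\tilde R^\alpha_T(X)=\alpha\sum_{t=1}^Tf^t(X^t)-\mathbb E\Big[\sum_{t=1}^Tf^t(A^t)-\sum_{t=1}^{T-1}\mathrm{UC}(A^t,A^{t+1})\Big].$$
For the best static comparator this is the definition of [17], and $P(X)=|\mathcal S|$. For $\alpha=1$, it is the policy's expected total cost minus the comparator's routing cost. We abbreviate
$$U=\bar R\bar L+\bar w',\qquad \Gamma=250\,nU.$$
We have not optimized constants.

## 4 DISTRIBUTED ONLINE ALGORITHM

Our policies have three parameters: a step size $\eta>0$, a stretch $\lambda\in[1,3/2]$, and a slack $\sigma\in\{0,1\}$.

### 4.1 Fractional State

Cache $v$ maintains a vector $y_v^t$ in
$$\mathcal Y_v=\Big\{y\in[0,2]^{\mathcal C}:\sum_iy_i\le c_v+\sigma\Big\},$$
starting from zero. All other nodes have $y_v^t=0$. The concave function
$$F_r(y)=\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\min\Big\{1,\sum_{j\le k}y_{p_j,i}\Big\}$$
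agrees with $f_r$ on integral allocations. It has a supergradient $g^r$ whose coordinate at a cache $p_l\in p^\circ$ is
$$g^r_{p_l,i}=\sum_{k=l}^{|p|-1}w_{p_{k+1}p_k}\,\mathbb 1\Big(\sum_{j\le k}y_{p_j,i}<1\Big),\tag{1}$$
and whose other coordinates are zero. Let $F^t=\sum_{r\in\mathcal R^t}F_r$, and let $g^t$ be the sum of these supergradients at $y^t$. Each cache takes a gradient step with Euclidean projection [27]:
$$y_v^{t+1}=\Pi_{\mathcal Y_v}(y_v^t+\eta g_v^t).\tag{2}$$

### 4.2 Rounding along Routes

Independent rounding loses $1-1/e$ because a path can receive several copies of an item, or none. We make the caches on a path take turns instead.

Let $\mathrm{arc}(a,\ell)$ be the image of $[a,a+\ell)$ in the circle $\mathbb R/\mathbb Z$. Its measure, denoted by $|\cdot|$, is $\min\{1,\ell\}$. Define the *offset* and the *ideal arc* of $(v,i)$ by
$$a^t_{v,i}=\lambda\sum_{u\in \mathrm{Up}_i(v)}y^t_{u,i},\qquad J^t_{v,i}=\mathrm{arc}(a^t_{v,i},\lambda y^t_{v,i}).$$

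**Lemma 4.1.** *For every request $(i,p)$ and every $k<|p|$,*
$$\bigcup_{j\le k}J^t_{p_j,i}=\mathrm{arc}\Big(a^t_{p_k,i},\ \lambda\sum_{j\le k}y^t_{p_j,i}\Big).$$

*Proof.* For $j<k$ we have $a^t_{p_j,i}=a^t_{p_{j+1},i}+\lambda y^t_{p_{j+1},i}$. Each arc therefore begins where that of its next hop ends. □

Suppose that $\lambda=1$, that item $i$ has a uniform *phase* $\theta_i$ on the circle, and that $v$ stores $i$ when $\theta_i\in J^t_{v,i}$. By Lemma 4.1, every request then has expected gain exactly $F_r(y^t)$. Two difficulties remain. A cache does not know its current offsets, since requests it never sees can change them. It may also be assigned more items than it can hold.

### 4.3 Control Messages

Each cache remembers the last offset $\hat a_{v,i}$ that it heard, initially $0$, and uses the *working arc*
$$I^t_{v,i}=\mathrm{arc}(\hat a^t_{v,i},\lambda y^t_{v,i}).$$
Call $(v,i)$ *active* in round $t$ if $v\in p^\circ$ for some $(i,p)\in\mathcal R^t$. A round proceeds as follows.

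1. Requests are served from the current allocation.
2. For each request $(i,p)$, a control message travels up the whole path, carrying the prefix sum in (1).
3. On its way back, it accumulates the sum (1) and the offset $a^t_{v,i}$, and gives both to each $v\in p^\circ$.
4. At the end of the round, each cache applies (2). It sets $\hat a^{t+1}_{v,i}=a^t_{v,i}$ for active pairs, and leaves its other offsets unchanged.
5. Each cache computes its new contents from its working arcs by a *selection rule*.

All fractional states and arcs are deterministic functions of the request sequence. Phases are drawn once. They can be kept with the item at its servers and delivered in step 3, because $I^t_{v,i}$ is empty until $(v,i)$ has been active.

### 4.4 Selection without Spare Slots

Set $\lambda=1$ and $\sigma=0$, and give the items independent uniform phases.

Cache $v$ adds $c_v$ private dummy items. Each has its own independent uniform phase and the working arc $\mathrm{arc}(0,\,1-\sum_{i\in\mathcal C}|I^t_{v,i}|/c_v)$. Thus the measures $x_e$ of the working arcs of all its elements $e$, real or dummy, sum to $c_v$. The cache also draws, once, a uniform ordering of these elements and a uniform $\omega_v\in[0,1]$.

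> **Rule 1.** Let $Q$ be the set of elements whose phase lies in their working arc. If $|Q|\le c_v$, keep all of $Q$. Otherwise keep the first $c_v-1$ elements of $Q$, and let $e,e'$ be the next two. Keep $e$ if $\omega_v<(1+x_{e'}-x_e)/2$, and keep $e'$ if not. A kept dummy is an empty slot.

**Theorem 4.2.** *Under Rule 1, for every request sequence and every comparator $X$,*
$$\tilde R_T^{\alpha_c}(X)\le\frac{4P(X)}\eta+\eta\,\Gamma hUT.$$
*In particular, $\eta=\sqrt{4\bar P/(\Gamma hUT)}$ gives $\tilde R_T^{\alpha_c}(X)\le64\,U\sqrt{nh\bar PT}$ whenever $P(X)\le\bar P$.*

The proof is in Appendix B. Given an item's phase, the items competing with it are still independent, so it survives with probability at least $\alpha_c$. Outdated offsets and insertions are both charged to the total movement of the arcs. The bound does not depend on the catalog size.

## 5 COMPETING WITH THE EXACT OPTIMUM

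Spare slots make overflows rare, but this is not enough. If a cache drops items with a fixed positive probability, a bound on its loss still grows linearly in $T$. We therefore keep several independent sets of phases, and let the network abandon a set that overflows anywhere. This biases the phases slightly, and we stretch the arcs to cancel the bias.

Set
$$\delta=\frac1{n\bar c+1},\qquad\lambda=\frac1{1-\delta},\qquad\sigma=1,\qquad\Lambda=\ln\frac n\delta,$$
and give cache $v$
$$s_v=2+\Big\lceil\sqrt{2(c_v+2)\Lambda}+\tfrac23\Lambda\Big\rceil\tag{3}$$
spare slots. Note that $\delta\le1/3$, so $\lambda\le3/2$.

A *seed* is a vector $\theta^{(m)}=(\theta_i^{(m)})_{i\in\mathcal C}$ of independent uniform phases. We use $M=\lceil\log_2T\rceil+1$ independent seeds. Let
$$Q_v^t(m)=\{i:\theta_i^{(m)}\in I^t_{v,i}\}.$$
Seed $m$ *overflows* at $v$ in round $t$ if $|Q_v^t(m)|>c_v+s_v$.

Caches learn about overflows only through the existing control messages. Cache $v$ keeps a table with one entry per cache $u$. The entry consists of a timestamp $\tau_v^t(u)\le t$ and $M$ bits, which say which seeds overflowed at $u$ in that round. Initially all timestamps are $1$ and all bits are $0$.

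A control message on $p$ collects the newest entries from the tables that the caches of $p^\circ$ held at the start of the round, and returns them to all these caches. At the end of round $t$, each cache keeps the newest entries it has seen. It then recomputes its own entry, with timestamp $t+1$.

> **Rule 2.** Store $Q_v^t(m)$, where $m\le M$ is the first seed that no entry of the table reports as overflowing. If there is no such seed, store nothing.

A cache's own entry is current, so its contents always fit. A table has $O(n\log T)$ bits. Under either rule, a round takes a number of arithmetic operations polynomial in $n$, $N$, $\bar R$ and $\log T$.

**Theorem 5.1.** *Under Rule 2, with the spare slots (3), the following hold for every request sequence.*

*(a) If $\eta=1/(\Gamma N)$, then for every comparator $X$,*
$$\tilde R^1_T(X)\le1001\,nNU\,P(X).$$
*In particular, the regret against the optimal static allocation is at most $1001\,nNU|\mathcal S|$, whatever the value of $T$.*

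*(b) If $\eta=\sqrt{4\bar P/(\Gamma hUT)}$, then $\tilde R^1_T(X)\le65\,U\sqrt{nh\bar PT}$ whenever $P(X)\le\bar P$.*

The proof is in Appendix C. The caches need never agree on a seed globally. Each time the caches on a path disagree, one of them learns something new, and a potential function bounds how often this happens.

The horizon disappears in (a) because of the slack $\sigma=1$. One extra slot, spread over the catalog, earns a $1/N$ fraction of the total gradient mass. Apart from a constant, the errors of learning and rounding cost at most an $\eta\Gamma$ fraction of the same mass.

## 6 NEGATIVE RESULTS

Call a randomized policy *efficient* if it runs in time polynomial in $T$ and the instance size. Say that it *attains ratio $\alpha$* if its $\alpha$-regret against static comparators is at most $\mathrm{poly}(\text{size})\cdot T^{1-\epsilon_0}$ for some fixed $\epsilon_0>0$. The following results hold even for centralized policies, with free updates and one request per round.

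**Theorem 6.1.** *There are absolute constants $\gamma>0$ and $c_0$ such that, unless NP ⊆ BPP, the following hold even on trees of depth two with a single server at the root.*

*(a) For every fixed $c\ge c_0$, no efficient policy without spare slots attains ratio $1-\gamma/\sqrt c$ on networks whose smallest cache has size $c$.*

*(b) Let $c(n)$ be a polynomial-time computable integer function with $\ln n\le c(n)\le n^{1/10}$ for large $n$. No efficient policy with at most $\gamma\sqrt{c_v\ln n}$ spare slots at each node $v$ attains ratio $1$ on $n$-node networks with $c=c(n)$ and $\bar c\le n$.*

In the setting of (b), formula (3) gives $s_v=O(\sqrt{c_v\ln n})$. Changing the spare capacity by a constant factor thus separates bounded regret from computational hardness.

**Theorem 6.2.** *Let paths be arbitrary, and fix $c\ge1$ and $\epsilon\in(0,1/6)$. Unless NP ⊆ BPP, no efficient policy with at most $\epsilon c_v$ spare slots at each node attains ratio $1-1/e+2\epsilon$ on networks whose caches all have size at least $c$.*

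Some restriction on routing is therefore needed in Theorems 4.2 and 5.1. The proofs are in Appendices D and E.

## 7 EXTENSIONS

**Changing routes.** Suppose that the adversary replaces the next-hop maps $\rho$ times, between rounds and without notice. Define ideal arcs using the maps in force. The ideal arcs of a cache have total measure at most $\lambda(c_v+1)\le3c_v$. Each replacement therefore adds at most $6|\mathcal S|$ to the quantity $W$ of Lemma A.2, and the other two inequalities of that lemma are unaffected. Both regret proofs charge at most $41U$ per unit of $W$. The bounds thus grow by at most $246\,U\rho|\mathcal S|$, and static regret stays sublinear when $\rho=o(T)$.

**Fetching only from passing responses.** Li et al. [17] ask for guarantees for policies that generate no separate update traffic. Treat our allocation as virtual. Evict an item when the virtual cache does, and insert a virtually held item only when a response carrying it passes. A request then costs more than its virtual cost only if the first virtual holder on its path lacks the item. In that case the response passes that holder and fills it. Each virtual insertion thus causes at most $\bar R\bar L$ extra routing cost, and both theorems hold with $\bar w'=\bar R\bar L$. Control messages are still required.

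**The offline problem.** Maximize $\sum_tF^t$ with $\sigma=0$, which is a linear program, and use the ideal arcs as working arcs. By Lemmas 4.1 and B.1, Rule 1 gives an $\alpha_c$-approximation in expectation. Alternatively, stretch the arcs as in Section 5 and draw seeds until one overflows nowhere. By Lemmas 4.1 and C.2(b), the resulting allocation has at least the optimal gain in expectation, and uses only the spare slots (3).

## 8 CONCLUSION

Under destination-based routing, the loss that efficient caching policies must accept is $\Theta(1/\sqrt c)$. A lower-order amount of spare storage removes it, even for a distributed policy that faces adversarial requests and pays for its updates. Our upper and lower bounds differ in their constants, and we do not determine the best ratio for small caches. We also leave open whether the factor $N$ in Theorem 5.1(a) is needed, and whether similar results hold when requests react to cache contents.

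## REFERENCES

[1] A. Ageev and M. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8.

[2] S. Alaei. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43.

[3] B. Awerbuch, Y. Bartal, and A. Fiat. 1998. Distributed paging for general networks. *J. Algorithms* 28.

[4] I. Baev, R. Rajaraman, and C. Swamy. 2008. Approximation algorithms for data placement problems. *SIAM J. Comput.* 38.

[5] D. Bertsimas, C. Teo, and R. Vohra. 1999. On dependent randomized rounding algorithms. *Oper. Res. Lett.* 24.

[6] R. Bhattacharjee, S. Banerjee, and A. Sinha. 2020. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.* 4.

[7] M. Charikar, A. Newman, and A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. In *SODA*.

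[8] I. Dinur and D. Steurer. 2014. Analytical approach to parallel repetition. In *STOC*.

[9] U. Feige and J. Vondrák. 2010. The submodular welfare problem with demand queries. *Theory of Computing* 6.

[10] V. Guruswami. 2004. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38.

[11] S. Ioannidis and E. Yeh. 2018. Adaptive caching networks with optimality guarantees. *IEEE/ACM Trans. Netw.* 26.

[12] A. Jiang and J. Bruck. 2003. Optimal content placement for en-route web caching. In *IEEE NCA*.

[13] D. Kashaev and R. Santiago. 2021. A simple optimal contention resolution scheme for uniform matroids. arXiv:2105.11992.

[14] S. Khot, R. Lipton, E. Markakis, and A. Mehta. 2008. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52.

[15] J. Kleinberg and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49.

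[16] X. Li, C. G. Plaxton, M. Tiwari, and A. Venkataramani. 2006. Online hierarchical cooperative caching. *Theory Comput. Syst.* 39.

[17] Y. Li, T. Si Salem, G. Neglia, and S. Ioannidis. 2021. Online caching networks with adversarial guarantees. *Proc. ACM Meas. Anal. Comput. Syst.* 5, 3, Article 35.

[18] W. Madow. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.

[19] D. Paria and A. Sinha. 2021. LeadCache: Regret-optimal caching in networks. In *NeurIPS*.

[20] G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. 2019. Learning to cache with no regrets. In *INFOCOM*.

[21] K. Poularakis and L. Tassiulas. 2016. On the complexity of optimal content placement in hierarchical caching networks. *IEEE Trans. Commun.* 64.

[22] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire. 2013. FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inf. Theory* 59.

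[23] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, and S. Ioannidis. 2024. Online submodular maximization via online convex optimization. In *AAAI*. arXiv:2309.04339.

[24] D. Sleator and R. Tarjan. 1985. Amortized efficiency of list update and paging rules. *Commun. ACM* 28.

[25] D. Spielman and P. Zhang. 2022. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

[26] Q. Yan. 2011. Mechanism design via correlation gap. In *SODA*.

[27] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## A GUARANTEES OF THE FRACTIONAL STATE

Let $\Psi=\sum_{t=1}^T\|g^t\|_1$. By (1), every coordinate of $g^t$ lies in $[0,\bar R\bar L]$, and $\Psi\le hUT$. We define the state in round $T+1$ by the usual update.

**Lemma A.1.** *We have $\sum_t\|y^{t+1}-y^t\|_1\le2\eta\Psi$. Moreover, for every comparator $X$ with $P=P(X)$,*
$$\sum_t\big(f^t(X^t)-F^t(y^t)\big)\le\frac{4P}\eta+\Big(\frac{\eta U}2-\frac\sigma N\Big)\Psi.$$

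*Proof.* The projection (2) subtracts a common nonnegative number from all coordinates and clips them to $[0,2]$. Hence $y^{t+1}\le y^t+\eta g^t$, and the total increase of all coordinates is at most $\eta\Psi$. Coordinates start at zero and stay nonnegative, so their total decrease is no larger. This proves the first claim.

For each cache $v$, let $z_v^t$ be the indicator vector of $X_v^t$ with $\sigma/N$ added to every coordinate. Then $z_v^t\in\mathcal Y_v$. By concavity, and because projections are nonexpansive,
$$f^t(X^t)-F^t(y^t)+\frac\sigma N\|g^t\|_1\le\langle g^t,z^t-y^t\rangle\le\frac{\|y^t-z^t\|_2^2-\|y^{t+1}-z^t\|_2^2}{2\eta}+\frac\eta2\|g^t\|_2^2.$$
We have $\|g^t\|_2^2\le U\|g^t\|_1$. The numerators sum to at most
$$\|z^1\|_2^2+\sum_{t\ge2}\big(\|y^t-z^t\|_2^2-\|y^t-z^{t-1}\|_2^2\big).$$
The first term is at most $2\|z^1\|_1\le4|\mathcal S|$. After round 1, the comparator makes $P-|\mathcal S|$ insertions and at most $P$ evictions. Each contributes at most $4$ to the sum. The total is therefore at most $8P$. □

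Writing $\triangle$ for symmetric difference, define
$$W=\sum_{t=1}^T\sum_{v,i}|J^t_{v,i}\triangle J^{t+1}_{v,i}|,\qquad W_{\rm move}=\sum_{t=1}^T\sum_{v,i}|I^t_{v,i}\triangle I^{t+1}_{v,i}|,$$
$$W_{\rm stale}=\sum_{t=1}^T\ \sum_{(v,i)\text{ active in }t}|I^t_{v,i}\triangle J^t_{v,i}|.$$

**Lemma A.2.** *We have $W\le6n\eta\Psi$, $W_{\rm stale}\le2W$, and $W_{\rm move}\le3W$.*

*Proof.* In one round, each endpoint of the real interval defining $J^t_{v,i}$ moves by at most $\lambda\sum_u|y^{t+1}_{u,i}-y^t_{u,i}|$. Passing to the circle does not increase the measure of a symmetric difference. Lemma A.1 gives $W\le2\lambda n\cdot2\eta\Psi\le6n\eta\Psi$.

Now fix $(v,i)$ and omit it from the notation. Note that $|I^t|=|J^t|$. Also, two arcs with the same starting point are nested, so the measure of their symmetric difference is the difference of their measures.

Let $t$ be an active round. Let $t'$ be the previous active round, or $1$ if there is none. Then $I^t$ and $J^{t'}$ start at the same point, so
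$$|I^t\triangle J^{t'}|=\big||J^t|-|J^{t'}|\big|\le|J^t\triangle J^{t'}|.$$
Hence $|I^t\triangle J^t|\le2\sum_{s=t'}^{t-1}|J^s\triangle J^{s+1}|$. These ranges of $s$ are disjoint for different active rounds, which proves $W_{\rm stale}\le2W$.

If $t$ is inactive, $I^{t+1}$ starts where $I^t$ does, and so $|I^t\triangle I^{t+1}|\le|J^t\triangle J^{t+1}|$. If $t$ is active, $I^{t+1}$ starts where $J^t$ does, and so
$$|I^t\triangle I^{t+1}|\le|I^t\triangle J^t|+|J^t\triangle J^{t+1}|.$$
Thus $W_{\rm move}\le W_{\rm stale}+W\le3W$. □

## B PROOF OF THEOREM 4.2

Rule 1 keeps each element with the same probability as the scheme of [13]. The next lemma is a special case of their result. We include a short proof, based on the same exchange identity.

**Lemma B.1.** *Let numbers $x_j\in[0,1]$ sum to an integer $k\ge1$. Fix an element $e$, and let $Q'$ contain each $j\ne e$ independently with probability $x_j$. Applied to $Q=Q'\cup\{e\}$ with capacity $k$, Rule 1 keeps $e$ with probability at least $\alpha_k$.*

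*Proof.* Write $Z=|Q'|$, $x(Q')=\sum_{j\in Q'}x_j$, and $s=k-x_e$. If $Z<k$, then $e$ is kept.

Suppose that $Z\ge k$. Then $e$ is among the first $k-1$ elements with probability $(k-1)/(Z+1)$. It is one of the next two with probability $2/(Z+1)$. In the latter case its rival $j$ is uniform in $Q'$, and $e$ wins with probability $(1+x_j-x_e)/2$. Therefore
$$\Pr(e\text{ kept})=\Pr(Z<k)+\mathbb E\Big[\mathbb 1(Z\ge k)\Big(\frac{s}{Z+1}+\frac{x(Q')}{Z(Z+1)}\Big)\Big].\tag{4}$$

Let $\psi(z)=1/k-1/(z+1)$ for integers $z\ge k$, and $\psi(z)=0$ otherwise. Then $\psi(z)-\psi(z-1)$ equals $1/(z(z+1))$ for $z\ge k$, and is zero otherwise. For $j\ne e$, independence gives
$$x_j\,\mathbb E[\mathbb 1(j\notin Q')\psi(Z)]=(1-x_j)\,\mathbb E[\mathbb 1(j\in Q')\psi(Z-1)].$$
Summing over $j$ and rearranging,
$$\mathbb E\big[x(Q')(\psi(Z)-\psi(Z-1))\big]=s\,\mathbb E\psi(Z)-\mathbb E[Z\psi(Z-1)].$$
Since $Z\psi(Z-1)=(Z-k)^+/k$, substituting in (4) yields
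$$\Pr(e\text{ kept})=1-\frac{x_e\Pr(Z\ge k)+\mathbb E(Z-k)^+}{k}=1-\frac{\mathbb E(Z+B-k)^+}k,$$
where $B$ is an independent Bernoulli variable with mean $x_e$.

A convex function $\chi$ satisfies $\chi(z)\ge\chi(0)+z(\chi(1)-\chi(0))$ at all integers $z\ge0$. Replacing a Bernoulli summand by an independent Poisson variable with the same mean therefore cannot decrease the last expectation. After all summands are replaced, it equals $\mathbb E(\mathrm{Poisson}(k)-k)^+=k\,e^{-k}k^k/k!$. □

The sequence $\alpha_k$ increases, because $(1-\alpha_{k+1})/(1-\alpha_k)=(1+1/k)^k/e<1$. Stirling's bound gives $\alpha_k\ge1-1/\sqrt{2\pi k}$.

**Caching gain.** Fix $(i,p)\in\mathcal R^t$ and $k<|p|$, and condition on $\theta_i$. Suppose that $\theta_i\in I^t_{p_j,i}$ for some $j\le k$. All other randomness is independent of $\theta_i$, so by Lemma B.1 this cache stores $i$ with probability at least $\alpha_c$. By Lemma 4.1, the probability that one of $p_1,\dots,p_k$ stores $i$ is thus at least
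$$\alpha_c\Big|\bigcup_{j\le k}I^t_{p_j,i}\Big|\ \ge\ \alpha_c\min\Big\{1,\sum_{j\le k}y^t_{p_j,i}\Big\}-\sum_{v\in p^\circ}|I^t_{v,i}\triangle J^t_{v,i}|.$$
Multiplying by the edge weights and summing,
$$\sum_t\mathbb Ef^t(A^t)\ge\alpha_c\sum_tF^t(y^t)-\bar R\bar L\,W_{\rm stale}.\tag{5}$$

**Update costs.** Fix $v$ and $t$, and let $Q^t,Q^{t+1}$ be the sets in Rule 1. Let $d$ be the sum of $|I_e^t\triangle I_e^{t+1}|$ over all real and dummy elements of $v$. Then $\mathbb E|Q^t\triangle Q^{t+1}|=d$.

Adding or deleting one element of $Q$ brings at most one new element into its first $c_v-1$ positions. Rule 1 keeps at most one further element. So if $Q^t\ne Q^{t+1}$, there are at most $|Q^t\triangle Q^{t+1}|+1\le2|Q^t\triangle Q^{t+1}|$ insertions.

If $Q^t=Q^{t+1}$, there is at most one insertion. It requires $\omega_v$ to lie between the old and new thresholds, which has probability at most $d/2$.

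The expected number of insertions is thus at most $5d/2$. The dummies contribute no more to $d$ than the real items do. The expected total update cost is therefore at most $5\bar w'W_{\rm move}$.

Combining this with (5) and Lemmas A.1 and A.2,
$$\tilde R_T^{\alpha_c}(X)\le\frac{4P(X)}\eta+\frac{\eta U\Psi}2+15\,UW\le\frac{4P(X)}\eta+\eta\Gamma\Psi.$$
The theorem follows from $\Psi\le hUT$ and $4\sqrt{250}<64$. □

## C PROOF OF THEOREM 5.1

Write $b_v=c_v+s_v$. For the analysis, extend the seeds to an infinite independent sequence.

**Lemma C.1.** *For any seed $m$, item $i$, cache $v$ and round $t$, the conditional probability given $\theta_i^{(m)}$ that $m$ overflows at $v$ in round $t$ is at most $\delta/n$. Moreover, $b_v\le4/\delta$.*

*Proof.* The number $Z=|Q_v^t(m)\setminus\{i\}|$ is a sum of independent Bernoulli variables, independent of $\theta_i^{(m)}$. Its mean and variance are at most
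$$\lambda(c_v+1)=(c_v+1)\Big(1+\frac1{n\bar c}\Big)\le c_v+2.$$
An overflow implies $Z\ge b_v\ge\mathbb EZ+x$, where $x=\sqrt{2(c_v+2)\Lambda}+2\Lambda/3$. By Bernstein's inequality, this has probability at most
$$\exp\Big(-\frac{x^2}{2(c_v+2+x/3)}\Big)\le e^{-\Lambda}=\frac\delta n.$$
For the second claim, the AM–GM inequality gives $b_v\le\frac32\bar c+4+\frac53\Lambda$. Now use $\bar c\le1/(2\delta)$, $1\le1/(3\delta)$, and $\Lambda\le2\ln(1/\delta)\le1/\delta$. □

Let $\tau$ assign a round in $[T+1]$ to each cache. Call a seed *$\tau$-blocked* if, for some cache $u$, it overflows at $u$ in round $\tau(u)$. Let $m(\tau)$ be the first seed that is not $\tau$-blocked. Rule 2 stores $Q_v^t(m(\tau_v^t))$ if $m(\tau_v^t)\le M$, and nothing otherwise. Define
$$\Phi(\tau)=\sum_u\sum_{s<\tau(u)}\sum_i|I^s_{u,i}\triangle I^{s+1}_{u,i}|\ \in[0,W_{\rm move}].$$

**Lemma C.2.** *Let $\tau\le\tau'$ be deterministic vectors, ordered coordinatewise.*

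*(a) $\Pr(m(\tau)>M)\le1/T$.*

*(b) For every item $i$ and every measurable subset $B$ of the circle,*
$$(1-\delta)|B|\le\Pr\big(\theta_i^{(m(\tau))}\in B\big)\le\lambda|B|.$$

*(c) $\Pr\big(m(\tau)\ne m(\tau')\big)\le\frac{3\delta}n\big(\Phi(\tau')-\Phi(\tau)\big)$.*

*Proof.* Different seeds are blocked independently. By Lemma C.1 and a union bound, each is blocked with probability at most $\delta$, even given any one of its phases. Part (a) follows from $\delta^M\le1/T$.

The vector $\theta^{(m(\tau))}$ is distributed as a seed conditioned on being unblocked. The probability that a seed is unblocked and has $\theta_i\in B$ lies between $(1-\delta)|B|$ and $|B|$. The probability that it is unblocked lies between $1-\delta$ and $1$. This gives (b).

For (c), let $q$ be the probability that a given seed is blocked for exactly one of $\tau$ and $\tau'$. On this event there are a cache $u$ and an item $i$ such that $\theta_i\in I^{\tau(u)}_{u,i}\triangle I^{\tau'(u)}_{u,i}$, and the seed overflows at $u$ in round $\tau(u)$ or $\tau'(u)$. Conditioning on $\theta_i$ and using Lemma C.1,
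$$q\le\frac{2\delta}n\sum_{u,i}\big|I^{\tau(u)}_{u,i}\triangle I^{\tau'(u)}_{u,i}\big|\le\frac{2\delta}n\big(\Phi(\tau')-\Phi(\tau)\big).$$
If $m(\tau)\ne m(\tau')$, the smaller of the two is blocked for exactly one vector, and all earlier seeds are $\tau$-blocked. The probability of this is at most $\sum_{m\ge1}\delta^{m-1}q=\lambda q\le3q/2$. □

The timestamps $\tau_v^t$ depend only on the request sequence, and they are nondecreasing in $t$. Lemma C.2 therefore applies to them. Put
$$d_v^t=\frac{3\delta}n\big(\Phi(\tau_v^{t+1})-\Phi(\tau_v^t)\big)\ge0.$$
Telescoping over $t$ gives
$$\sum_{v}\sum_{t=1}^Td_v^t\le3\delta\,W_{\rm move}.\tag{6}$$

**Caching gain.** Fix $(i,p)\in\mathcal R^t$. If $p^\circ$ is empty, then $F_r(y^t)=0$ and there is nothing to bound. Otherwise, let $\tau^*$ be the coordinatewise maximum of $\tau_v^t$ over $v\in p^\circ$. The control message ensures that
$$\tau_v^t\le\tau^*\le\tau_v^{t+1}\qquad\text{for all }v\in p^\circ.$$
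Let $\theta^*=\theta_i^{(m(\tau^*))}$. Fix $k<|p|$ and put $s=\sum_{j\le k}y^t_{p_j,i}$. One of $p_1,\dots,p_k$ stores $i$ whenever the following four events all occur:

1. $\theta^*\in\bigcup_{j\le k}J^t_{p_j,i}$;
2. $\theta^*\notin I^t_{v,i}\triangle J^t_{v,i}$ for all $v\in p^\circ$;
3. $m(\tau_v^t)=m(\tau^*)$ for all $v\in p^\circ$;
4. $m(\tau^*)\le M$.

The first event has probability at least $\min\{1,s\}$. Indeed, if $\lambda s\ge1$, then by Lemma 4.1 the union is the whole circle. Otherwise it has measure $\lambda s$, and Lemma C.2(b) gives probability at least $(1-\delta)\lambda s=s$.

By Lemma C.2, the other three events fail with probabilities at most $\lambda\sum_{v\in p^\circ}|I^t_{v,i}\triangle J^t_{v,i}|$, $\sum_{v\in p^\circ}d_v^t$, and $1/T$, respectively. Multiply by the edge weights and sum. Using (6) and Lemma A.2,
$$\sum_t\big(F^t(y^t)-\mathbb Ef^t(A^t)\big)\le\bar R\bar L\,\big(\lambda W_{\rm stale}+3\delta W_{\rm move}+1\big)\le\bar R\bar L\,(6W+1).\tag{7}$$

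**Update costs.** The event $m(\tau_v^{t+1})\ne m(\tau_v^t)$ has probability at most $d_v^t$, and causes at most $b_v\le4/\delta$ insertions. Outside this event, $v$ inserts $i$ only if $\theta_i^{(m(\tau_v^t))}\in I^t_{v,i}\triangle I^{t+1}_{v,i}$. By (6) and Lemma C.2(b), the expected total number of insertions is at most
$$\frac4\delta\cdot3\delta\,W_{\rm move}+\lambda W_{\rm move}\le41\,W.\tag{8}$$

Combine (7), (8) and Lemma A.1 with $\sigma=1$, and then use $W\le6n\eta\Psi$:
$$\tilde R_T^1(X)\le\frac{4P(X)}\eta+\Big(\frac{\eta U}2-\frac1N\Big)\Psi+41\,UW+U\le\frac{4P(X)}\eta+U+\Big(\eta\Gamma-\frac1N\Big)\Psi.$$
For $\eta=1/(\Gamma N)$ the last term vanishes, which proves (a). For (b), drop the term $-\Psi/N$ and use $\Psi\le hUT$. □

## D PROOF OF THEOREM 6.1

An instance of *2-2 Set Splitting* is a list of quadruples, each consisting of four distinct Boolean variables. An assignment *splits* a quadruple if it makes exactly two of its variables true. Let $\phi=1/13$. We use the following result.

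**Theorem D.1** (Guruswami [10]; see [25, Theorem 3.1]). *It is NP-hard to distinguish instances in which some assignment splits every quadruple from instances in which every assignment leaves at least a $\phi$ fraction unsplit.*

Set $\beta=\phi/112$.

**Lemma D.2.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. integer variables with mean zero, $|\xi_1|\le2$ and $\Pr(\xi_1\ne0)\ge\phi$. For every integer $1\le r\le k$,*
$$\Pr\big(\xi_1+\dots+\xi_k\ge\beta\sqrt{kr}\big)\ge\beta^r.$$

*Proof.* Let $Y$ be a sum of $\ell\ge1$ of the variables, and let $\nu=\mathbb EY^2\ge\ell\phi$. Then $\mathbb EY^4\le4\nu+3\nu^2\le7\nu^2/\phi$. Hölder's inequality gives
$$\mathbb EY^+=\tfrac12\mathbb E|Y|\ge\frac{\nu^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\sqrt{\nu\phi/28}.$$
By the Paley–Zygmund inequality, with probability at least $\beta$ we have $Y\ge\frac12\mathbb EY^+\ge\phi\sqrt\ell/11$.

Split the $k$ variables into $r$ groups, each of size at least $k/(2r)$. With probability at least $\beta^r$, every group satisfies this bound. The total is then at least $\phi\sqrt{kr}/16\ge\beta\sqrt{kr}$. □

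**The network.** The items are the occurrences of variables in the list, so there are $N/4$ quadruples. By repeating the list, we may assume that $N$ exceeds any given constant. Set $n=N^2$, and let $c$ be the fixed value in (a) or $c(n)$ in (b). Let $k=\lfloor c/2\rfloor$, so that $k\le N^{1/5}$.

To draw a *block*, choose a uniform quadruple and then, independently, a uniform occurrence of each of its four variables. Every item belongs to the block with probability exactly $4/N$.

The server is joined to a hub of capacity $N/2$ by an edge of weight $1$. The hub is joined to $n-2$ leaves of capacity $c$ by edges of weight $0$. Each leaf independently receives a *demand set*, which is the union of $k$ independent blocks. The possible requests are those from a leaf for an item of its demand set. There are at most $2c(n-2)$ of them. Let $\mu(A)$ be the fraction of these requests that reach the server under allocation $A$.

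**Satisfiable instances.** Take an assignment that splits every quadruple. Exactly $N/2$ occurrences belong to true variables. Store them at the hub. Each block has exactly two other items, so each leaf can store the rest of its demand set. This allocation is feasible and has $\mu=0$.

**Unsatisfiable instances.** Suppose that every assignment leaves a $\phi$ fraction unsplit. For a set $H$ of $N/2$ items, let $\xi$ be the number of items of a random block outside $H$, minus $2$. Then $\mathbb E\xi=0$ and $|\xi|\le2$.

We also have $\Pr(\xi\ne0)\ge\phi$. To see this, first choose one uniform occurrence of every variable, and set the variable to true if that occurrence is in $H$. Then choose the quadruple. It is unsplit with probability at least $\phi$, and the resulting block has the right distribution.

We will take $\gamma\le1$, so any allowed hub content $H'$ has size at most $N/2+\sqrt{N\ln n}$. Choose $H$ of size $N/2$ with $|H'\setminus H|\le\sqrt{N\ln n}$. Consider a demand set $D$, and let $\xi_1,\dots,\xi_k$ correspond to its blocks. We have $|D\setminus H'|\ge2k+\sum_j\xi_j$, unless two of the blocks intersect or $D$ meets $H'\setminus H$. For large $N$, these exceptions have total probability at most
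$$\frac{8k^2}N+4k\sqrt{\frac{\ln n}N}\le N^{-1/4}.$$

Fix an integer $r\in[1,k]$ with $\beta^r\ge N^{-1/5}$. By Lemma D.2, for large $N$, a leaf satisfies
$$|D\setminus H'|\ge c-1+\beta\sqrt{kr}\tag{9}$$
with probability at least $\beta^r/2$. Apply a Chernoff bound, and take a union bound over $H'$. Except with probability $2^N\exp(-(n-2)\beta^r/16)=o(1)$, for *every* allowed $H'$ at least a $\beta^r/4$ fraction of the leaves satisfy (9). Assume that this holds.

For (a), take $r=1$. Choose $c_0$ so that $\beta\sqrt k-1\ge\beta\sqrt c/2$ for all $c\ge c_0$. Every feasible allocation then has
$$\mu\ge\Delta:=\frac{\beta^2}{16\sqrt c}.$$
If $\gamma\le\beta^2/128$, the ratio $\alpha=1-\gamma/\sqrt c$ satisfies $1-\alpha\le\Delta/8$.

For (b), take $r=\lfloor\ln n/(10\ln(1/\beta))\rfloor$. Then $\beta^r\ge N^{-1/5}$. Since $c\ge\ln n$, we also have $1\le r\le k$ for large $n$. For a small enough absolute constant $\gamma$ and large $n$,
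$$\beta\sqrt{kr}-1>\gamma\sqrt{c\ln n}.$$
A leaf satisfying (9) then cannot hold $D\setminus H'$, even with its spare slots. Every allowed allocation thus has $\mu\ge\Delta:=1/(2cn)$. Here $\alpha=1$.

**Using the policy.** Run the assumed policy on $T$ independent requests, each uniform among the possible ones. Choose $T$ polynomial in $N$ and large enough that the regret bound is at most $\Delta T/8$. Accept if some $A^t$ has $\mu(A^t)<\Delta$.

An unsatisfiable instance is accepted with probability $o(1)$. For a satisfiable instance, the best static gain is $T$. Since $A^t$ is independent of the request in round $t$, we have $\mathbb Ef^t(A^t)=1-\mathbb E\mu(A^t)$. Hence
$$\frac1T\sum_t\mathbb E\mu(A^t)\le1-\alpha+\frac\Delta8\le\frac\Delta4.$$
By Markov's inequality, we accept with probability at least $3/4$. Theorem D.1 now gives NP ⊆ BPP. □

## E PROOF OF THEOREM 6.2

For every fixed $\zeta>0$, it is NP-hard to approximate Set Cover on $\nu$ elements within a factor $(1-\zeta)\ln\nu$ [8]. We show that the assumed policy yields such an approximation with high probability.

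Let sets $B_a$, $a\in\mathbb Z_m$, have a minimum cover of size $k$. We can try all values of $k$. Build a complete graph on one server and $m$ caches indexed by $\mathbb Z_m$, each of capacity $ck$. Edges at the server have weight $1$, and all others have weight $0$.

The items are the pairs $(j,l)\in\mathbb Z_m\times[c]$. For every item $(j,l)$ and element $u$, there is one possible request. Its path visits the caches $\{a+j:u\in B_a\}$ in some order, and then the server. Store each item $(j,l)$ at the indices of a minimum cover shifted by $j$. This uses exactly $ck$ slots per cache, and serves every request from a cache.

As in Appendix D, run the policy on uniform requests, with $T$ polynomial and regret at most $\epsilon T/4$. On average, its allocations serve at least a $1-1/e+7\epsilon/4$ fraction of the requests from caches. So with probability at least $\epsilon/4$, one of them serves at least a $1-1/e+3\epsilon/2$ fraction. By repetition, we find such an allocation with high probability.

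After undoing the shift, the copies of item $i$ correspond to $\ell_i$ sets, which leave a fraction $\mu_i$ of the elements uncovered. Averaged over the items, $\ell_i$ is at most $(1+\epsilon)k$ and $\mu_i$ is at most $1/e-3\epsilon/2$. By Jensen's inequality, the average of $e^{-\ell_i/k}$ is at least $e^{-1-\epsilon}\ge1/e-\epsilon/2$. Some item therefore satisfies
$$\mu_i\le e^{-\ell_i/k}-\epsilon.$$
It follows that $1\le\ell_i\le k\ln(1/\epsilon)$. With $\epsilon'=\epsilon/\ln(1/\epsilon)$, it also follows that
$$\mu_i\le e^{-\ell_i/k-\epsilon}\le e^{-(1+\epsilon')\ell_i/k}.$$

Select these sets, and repeat on the uncovered elements, which can still be covered by $k$ sets. At least one element remains before the last repetition, so at most $k\ln\nu/(1+\epsilon')$ sets have been selected by then. The final cover has size at most
$$k\Big(\frac{\ln\nu}{1+\epsilon'}+\ln\frac1\epsilon\Big).$$
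This is at most $(1-\zeta)k\ln\nu$ for a fixed $\zeta>0$ and all large $\nu$. Hence NP ⊆ BPP. □
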